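# Information Inflation under Dependency Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependency decomposition replaces a joint distribution by maximum entropy distributions that match selected marginals. On each, it evaluates the information that a set of sources shares with a target. This value can exceed the true one. We determine by how much, for every node of the constraint lattice and any number of sources, in the worst case over distributions on finite alphabets of unrestricted size. The answer depends on a part of the source constraints that we call the hull. If the hull is acyclic, the worst-case ratio of modeled to true information is exactly its number of maximal constraints. Otherwise the ratio is unbounded: the model can report nearly all of the target's entropy as shared when almost none is. Pairwise models with three or more sources are of this second kind. We also give a graph separation criterion that decides exactly which lattice edges can lower the information.

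## I. Introduction

The joint distribution of a complex system is rarely available in full. A common remedy is to measure a few marginals, complete them by maximizing entropy, and compute from the completed model. In neural coding, for example, this is how one assesses what low-order correlations contribute to the information that a population carries about a stimulus [1].

James, Emenheiser, and Crutchfield's *dependency decomposition* [2] treats all such models at once. It arranges the possible sets of marginals into a lattice, known also from reconstructability analysis [3], and labels each node with the sources-target mutual information of its model. Differences along edges then yield a measure $I_{\rm dep}$ of unique information for the partial information decomposition [4].

With two sources, one edge of this lattice can be negative [2]. A model that knows less about a distribution can therefore report more information, and can even report more than the distribution holds. That edge plays no part in the definition of $I_{\rm dep}$, but it raises a question about every value on the lattice: how much of the reported information can the model have invented?

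We answer this for all nodes. The worst-case inflation, over all finite alphabets, is either an integer or infinite, and it can be read from the constraints. Adding constraints need not improve it. With $n\geq3$ sources, the conditionally independent model overstates the information by a factor of at most $n$, while the pairwise model admits no bound at all. We also find every edge that can be negative.

Section II fixes notation and reviews earlier work, and Section III states the results. Section IV applies them to familiar models. Section V discusses consequences and limitations, and Section VI concludes. The proofs are in the appendices.

## II. Background

Let $X=(X_0,\dots,X_{n-1})$ be the sources and $Y$ the target, with joint distribution $p$. All alphabets are finite, and "every distribution" includes every choice of alphabets. We identify a set of variables with their joint variable.

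### A. Constraint Lattice

A *node* $\sigma$ is a family of subsets of $V=\{X_0,\dots,X_{n-1},Y\}$ that contains all singletons and is closed under taking subsets. Its members, including $\emptyset$, are its *constraints*. We name a node by its maximal constraints, as in $X_0Y{:}X_1Y$. Nodes are ordered by inclusion, and an *edge* leads from $\sigma$ to a node $\sigma\cup\{\gamma\}$ with one more constraint.

Let $\Delta_p(\sigma)$ be the set of distributions that agree with $p$ on every constraint of $\sigma$, and let $p_\sigma$ be its unique member of maximum entropy. Write $H_\sigma$ for entropies under $p_\sigma$, and
$$I_\sigma=H[Y]-H_\sigma[Y|X].$$
At the top node this is the true information $I=I[X:Y]$.

Two variables are *adjacent* if they lie in a common constraint. This defines a graph $G(\sigma)$. The sources adjacent to $Y$ are its *neighbors*, and $N$ always denotes the set of neighbors in $\sigma$. For $A\subseteq V$, the restriction $\sigma|A$ consists of the constraints contained in $A$.

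### B. Acyclic Constraints

A family of constraints is *acyclic* if its maximal constraints can be listed as $C_1,\dots,C_m$ so that, for each $i\ge2$, the set
$$S_i=C_i\cap(C_1\cup\dots\cup C_{i-1})$$
lies in a single earlier $C_j$. We put $S_1=\emptyset$.

We use one standard fact [5]. A family is acyclic if and only if every clique of its graph is a constraint and the graph has no chordless cycle of length four or more.

### C. The Bivariate Case

With two sources, the only edge that can be negative is the one labeled $l$ in Ref. [2]. It adds $X_0X_1$ to $X_0Y{:}X_1Y$. The lower node makes the sources conditionally independent given $Y$. If they are really two copies of one weak signal, it counts that signal twice.

### D. Extant Results

For the conditionally independent model, the bound $I_\sigma\le\sum_i I[X_i:Y]\le nI$ is standard in population coding [6, 7]. If instead the full set of sources is a constraint, then $I_\sigma\le I$ and no edge above $\sigma$ is negative. Ay, Polani, and Virgo build their decomposition on that sublattice [8]. Globerson *et al.* obtain a guaranteed lower bound on $I$ by minimizing information under marginal constraints, in place of maximizing entropy [9]. The exact analyses of $I_{\rm dep}$ in Refs. [10, 11] concern two sources. We know of no earlier determination of the worst-case ratio for general nodes, or of the signs of general edges.

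Several of our tools are classical. The factorization of maximum entropy distributions across a separator is textbook material [12]. Our hull is the reduction used in the theory of collapsible log-linear models [13, 14]. Hiding one random share from each maximal constraint adapts the secret sharing scheme of Ito, Saito, and Nishizeki [15]; Rauh previously applied secret sharing to information decomposition [16].

## III. Inflated Information

We first isolate the source constraints that matter to the target. We then quantify inflation at nodes and determine the signs of edges.

### A. The Hull

Start with the source constraints $\sigma|X$. Suppose that removing the variables of some constraint, possibly the empty one, from their graph leaves a connected component containing no member of $N$. Delete that component's variables and restrict the constraints to the rest. Repeat for as long as possible.

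What remains is a set of sources $W\supseteq N$ with constraints $\rho=\sigma|W$. We call $\rho$ the *hull*. It has the following property.

**(R)** For every $F\in\rho$, each connected component of $G(\rho)-F$ meets $N$. *(reachability)*

If $N$ is empty, then $I_\sigma=0$. Otherwise, define the *inflation factor*
$$\kappa(\sigma)=\begin{cases}m&\text{if the hull is acyclic with $m$ maximal constraints,}\\ \infty&\text{if the hull is not acyclic.}\end{cases}$$
The next theorem holds for any order of deletions, so $\kappa$ does not depend on that order.

### B. Quantifying Inflation

**Theorem 1.** *Let $\sigma$ be a node with $N\ne\emptyset$, and let $\kappa=\kappa(\sigma)$.*

*(a) If $\kappa<\infty$, then $I_\sigma\le\kappa I_\tau$ for every distribution and every node $\tau\supseteq\sigma$.*

*(b) For every $\varepsilon>0$ there is a distribution with a nonconstant binary target such that*
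$$I_\sigma\ge(1-\varepsilon)H[Y]\qquad\text{and}\qquad I_\tau\le(1/\kappa+\varepsilon)H[Y]$$
*for every node $\tau\supseteq\sigma$ with $N\in\tau$. Here $1/\infty=0$.*

*In particular, taking $\tau$ to be the top node,*
$$\sup_{p:\,I>0}\ \frac{I_\sigma}{I}=\kappa(\sigma).$$

Constraints that involve the target enter $\kappa$ only through $N$. The worst case is the same whether the target is tied to its neighbors one at a time or in larger groups.

The theorem accounts for every restriction on the two informations as fractions of the target's entropy.

**Corollary 2.** *Let $\sigma$ be a node other than the top, with $N\neq\emptyset$. Over all distributions with $H[Y]>0$, the pairs $(I/H[Y],\,I_\sigma/H[Y])$ have closure*
$$\{(x,y)\in[0,1]^2:\ y\le\kappa x\}$$
*if $\kappa<\infty$, and the whole square if $\kappa=\infty$. In the latter case, for every $\eta>0$ some distribution has $I\le\eta$ and $I_\sigma\ge1/\eta$.*

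Appendix A proves part (a). Appendix B proves part (b) and the corollary.

### C. Signs of Edges

Call the edge from $\sigma$ to $\sigma\cup\{\gamma\}$ *shielded* if some constraint $F\in\sigma$ meets every path in $G(\sigma)$ from $\gamma$ to $N$. Paths include their endpoints and may consist of one variable. The constraint $F$ may contain $Y$.

**Theorem 3.** *Consider an edge from $\sigma$ to $\tau=\sigma\cup\{\gamma\}$. If it is shielded, then $I_\tau\ge I_\sigma$ for every distribution. If it is not, then $I_\tau-I_\sigma$ is negative for some distributions and positive for others.*

With two sources, $F=N$ shields every edge except the one leaving $X_0Y{:}X_1Y$. This recovers the exceptional edge $l$. With more sources, exceptions are widespread.

**Corollary 4.** *Let $n\ge3$. For every $\gamma\subsetneq V$ with at least two variables, there are an edge adding $\gamma$ and a distribution for which the information strictly decreases along that edge.*

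Appendix C proves both statements.

## IV. Examples & Comparisons

The table lists the inflation factors of several common models.

| Maximal constraints | Hull | $\kappa$ |
|---|---|---|
| $X_iY$ for all $i$ | $n$ isolated sources | $n$ |
| $X_iX_jY$ for $ij$ in a spanning tree, $n\ge2$ | the tree | $n-1$ |
| All windows $X_i\cdots X_{i+k}Y$, $k<n$ | the source windows | $n-k$ |
| Pairs forming one ring through all variables, $n\ge2$ | a path | $n-1$ |
| All pairs of variables, $n\ge3$ | all source pairs | $\infty$ |
| $Y$ with each set of $k$ sources, $2\le k<n$ | all $k$-sets of sources | $\infty$ |
| $X$, and $X_iY$ for all $i$ | $X$ | $1$ |

The sixth row is the model that fits an order-$k$ maximum entropy distribution separately for each value of the target, as in Ref. [1].

To see that $\kappa$ is not monotone, take three sources, each adjacent to $Y$, and add source constraints one at a time. With none, $\kappa=3$. With one pair or two pairs, $\kappa=2$. With all three pairs, $\kappa=\infty$. With the triple, $\kappa=1$.

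Binary variables already show the pairwise model doing worse than the conditionally independent one ever can. Let $X_0X_1X_2$ equal $000$ with probability $\varepsilon$, and let it be uniform on $011,101,110$ otherwise. A distribution with the same pair marginals takes some mass $\lambda$ from each even word and gives $\lambda$ to each odd word. Entropy is largest when
$$(\varepsilon-\lambda)\left(\tfrac{1-\varepsilon}{3}-\lambda\right)^3=\lambda^4 .$$
The pairwise model of the sources thus gives $000$ probability $\delta=\varepsilon-\lambda\sim27\varepsilon^4$. Let $Y$ indicate an event of probability $\delta$ contained in $\{X=000\}$. By Lemma 6 below, the pairwise model of all four variables has $I_\sigma/I\to4$ as $\varepsilon\to0$.

Finally, a source-target constraint can itself lower the information. Consider the ring $\sigma=X_0Y{:}X_1Y{:}X_0X_2{:}X_1X_2$. For bits $a,b,c,e$, put
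$$X_0=(a,c),\quad X_1=(b,e),\quad X_2=(a,b),\quad Y=(c,e).$$
Give probability $2/17$ to each word $abce$ of even parity. Give the remaining $1/17$ to an outcome in which every source is $(0,0)$ and $Y$ is a new symbol. This is an instance of the construction in Appendix C. Adding $X_2Y$ changes the information by $(4-3\log_23)/17\approx-0.044$ bits.

## V. Discussion

### A. Finite versus Unbounded Inflation

The two cases of Theorem 1 arise differently. An acyclic model can count the same evidence once in each maximal constraint of its hull. Equation (3) below shows that it can do no worse.

In a cyclic model, an outcome of small probability $\varepsilon$ can receive probability of order $\varepsilon^k$, with $k$ as large as we like if the alphabets are large enough. Suppose a rare target value occurs only with that outcome. The model then treats the outcome as a reliable sign of the target value, although in truth the outcome almost always occurs without it.

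This also compares maximum entropy with minimum information [9]. Let $I^{\min}_\sigma$ be the least value of $I[X:Y]$ on $\Delta_p(\sigma)$. Applying Theorem 1 to a minimizer gives
$$I^{\min}_\sigma\le I_\sigma\le\kappa I^{\min}_\sigma$$
for acyclic hulls. The constant is optimal, and for other hulls there is none.

### B. Unique Information with Many Sources

Reference [2] defines $I_{\rm dep}$ for $X_i$ after merging all other sources into one variable. One might instead keep them separate and minimize over all edges of the full lattice that add $X_iY$. By Corollary 4, that quantity can be negative for every $n\ge3$. Theorem 3 identifies exactly the edges that such a minimum may include if it is always to be nonnegative.

### C. Shortcomings

These are worst-case results and say nothing about typical data. The extremal targets are strongly biased bits, and in the cyclic case the source alphabets grow with the ratio. We have not determined the worst case for a fair binary target or for fixed source alphabets.

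Also, Theorem 1 gives the optimal constant between $\sigma$ and $\tau\supseteq\sigma$ only when $N\in\tau$. For other unshielded edges we know that a loss is possible, but not its largest size.

## VI. Conclusion

A node of the dependency decomposition gives a lower bound on the true information for every distribution precisely when the target's neighbors form a constraint. It gives one up to a constant factor precisely when its hull is acyclic, and the best constant counts the hull's maximal constraints. An edge is guaranteed to be nonnegative precisely when it is shielded. All three conditions can be checked from the constraints alone, before any model is fitted.

## Appendix A: Maximum Entropy Distributions across a Separator

We use natural logarithms, except where bits are specified.

### Gluing

**Lemma 5.** *Suppose $V=A\cup B$, the set $F=A\cap B$ is a constraint of $\sigma$, and every constraint lies in $A$ or in $B$. Then*
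$$p_\sigma=\frac{p_{\sigma|A}\;p_{\sigma|B}}{p(F)},$$
*with $0/0=0$. In particular, $p_\sigma$ has marginal $p_{\sigma|B}$ on $B$ and makes $A$ and $B$ independent given $F$.*

*Proof.* Every $Q\in\Delta_p(\sigma)$ satisfies
$$H[Q]\le H_Q[A]+H_Q[B]-H[F]\le H[p_{\sigma|A}]+H[p_{\sigma|B}]-H[F].$$
The stated distribution lies in $\Delta_p(\sigma)$ and attains this bound. ∎

For an acyclic family $\rho$, induction on $m$ gives the familiar formulas
$$p_\rho=\frac{\prod_{i}p(C_i)}{\prod_{i\ge2}p(S_i)},\qquad H[p_\rho]=\sum_iH[C_i]-\sum_{i\ge2}H[S_i]. \tag{1}$$

### Upper bound

We prove Theorem 1(a). Consider one step in forming the hull, which deletes a component $D$ cut off by a source constraint $F$. No member of $D$ is adjacent to $Y$. So every constraint that meets $D$ lies in $D\cup F$.

Apply Lemma 5 with $A=D\cup F$ and $B=V\setminus D$. Under $p_\sigma$, the variables $D$ are independent of $Y$ given the other sources, and $B$ has law $p_{\sigma|B}$. Hence the deletion leaves $I_\sigma$ unchanged. Repeating this, we may compute $I_\sigma$ as if the variables were just $W\cup\{Y\}$:
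$$I_\sigma=H[Y]+H_\sigma[W]-H_\sigma[WY]. \tag{2}$$

Let the hull $\rho$ be acyclic. The $W$-marginal of $p_\sigma$ satisfies the constraints $\rho$, so Eq. (1) gives
$$H_\sigma[W]\le\sum_iH[C_i]-\sum_{i\ge2}H[S_i].$$
The family $C_1Y{:}\cdots{:}C_mY$ is acyclic and contains every constraint of $\sigma$ on $W\cup\{Y\}$. Its maximum entropy is therefore no larger than that of $\sigma$:
$$H_\sigma[WY]\ge\sum_iH[C_iY]-\sum_{i\ge2}H[S_iY].$$
Substituting both bounds in Eq. (2),
$$I_\sigma\le\sum_{i=1}^m I[C_i:Y]-\sum_{i=2}^mI[S_i:Y]\le mI. \tag{3}$$

Finally, let $\tau\supseteq\sigma$. Then $p_\tau$ and $p$ agree on the constraints of $\sigma$, so $(p_\tau)_\sigma=p_\sigma$. Equation (3) applied to $p_\tau$ reads $I_\sigma\le mI_\tau$. ∎

## Appendix B: Distributions with Maximal Inflation

We first reduce Theorem 1(b) to a problem about the sources alone. Throughout, sources outside the hull $W$ are constant.

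### Rare targets

Let $\mu$ be a distribution of the sources, and let $q=\mu_\rho$ be its maximum entropy model for the hull. Call an outcome $t$ *pinned* if, under every distribution in $\Delta_\mu(\rho)$, agreement with $t$ on $N$ implies $X=t$ almost surely.

Suppose that $t$ is pinned and $0<q(t)\le\mu(t)$. Put $\delta=q(t)$. Extend $\mu$ to a distribution $p$ by setting $Y=1$ with probability $\delta/\mu(t)$ when $X=t$, and $Y=0$ in all other cases.

**Lemma 6.** *Consider a sequence of such distributions with $q(t)\to0$ and $\ln\mu(t)/\ln q(t)\to\theta$. Then $I_\sigma/H[Y]\to1$. Moreover, $I_\tau/H[Y]\to\theta$ for every node $\tau\supseteq\sigma$ with $N\in\tau$.*

*Proof.* We claim that $Q\in\Delta_p(\sigma)$ if and only if:

1. its source marginal $Q_X$ lies in $\Delta_\mu(\rho)$;
2. $Q(Y=1)=\delta$; and
3. $Y=1$ implies $X=t$ almost surely.

The first two conditions are clearly necessary. For the third, the constraints pairing $Y$ with its neighbors force agreement with $t$ on $N$ when $Y=1$, and $t$ is pinned. Conversely, let $A\cup\{Y\}$ be a constraint, with $A$ a set of sources. The three conditions fix the law of $A$ and put all the mass $\delta$ of $Y=1$ at $t$'s value on $A$. So they fix the joint law of $A$ and $Y$.

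For such $Q$, write $a=Q(X=t)\geq\delta$. Then $H_Q[Y|X]=\varphi(a)$, where
$$\varphi(a)=\delta\ln\frac a\delta+(a-\delta)\ln\frac a{a-\delta}.$$
The second term lies in $[0,\delta]$, so
$$\delta\ln\frac a\delta\le\varphi(a)\le\delta\ln\frac a\delta+\delta. \tag{4}$$
Note also that $H[Y]=\varphi(1)\sim\delta\ln(1/\delta)$.

Now take $Q=p_\sigma$. One competitor in $\Delta_p(\sigma)$ has source marginal $q$ and sets $Y=1$ exactly when $X=t$. Its entropy is $H[q]$. Therefore
$$H[Q_X]+\varphi(a)\ge H[q].$$
The Pythagorean identity for maximum entropy under linear constraints [17] states that $H[q]-H[Q_X]=D(Q_X\|q)$. This divergence is a sum of nonnegative terms $Q_X\ln(Q_X/q)-Q_X+q$. Keeping only the term at $t$,
$$a\ln\frac a\delta-a+\delta\le\varphi(a)\le\delta\ln\frac a\delta+\delta .$$
With $z=a/\delta$ this says $(z-1)\ln z\le z$, which forces $z<4$. By Eq. (4), $H_\sigma[Y|X]<3\delta$. Hence $I_\sigma/H[Y]\to1$.

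Next take $Q=p_\tau$, which also lies in $\Delta_p(\sigma)$. Since $N\in\tau$ and $t$ is pinned, $a=\mu(t)$. By Eq. (4), $I_\tau=\varphi(1)-\varphi(\mu(t))$ is within $\delta$ of $\delta\ln(1/\mu(t))$. Hence $I_\tau/H[Y]\to\theta$. ∎

It remains to achieve $\theta=1/m$ for acyclic hulls, and arbitrarily small $\theta>0$ for all others.

### Acyclic hulls

Let each source in $W$ take values in $\{0,1,\dots,m\}$, and let $t$ be the all-zero outcome. For $i=1,\dots,m$, let $x^i$ equal $0$ on $S_i$ and $i$ elsewhere in $W$. Let $\mu$ give probability $\varepsilon$ to $t$ and $(1-\varepsilon)/m$ to each $x^i$.

*The outcome $t$ is pinned.* Consider an outcome of positive probability under a member of $\Delta_\mu(\rho)$, in which some source $v$ has value $i\ne0$. The value $i$ occurs under $\mu$ only in $x^i$. So $v\notin S_i$, and every source in $W\setminus S_i$ adjacent to $v$ also has value $i$. The value $i$ thus fills the component of $G(\rho)-S_i$ containing $v$. By **(R)**, that component meets $N$, so the outcome differs from $t$ on $N$.

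*The model suppresses $t$.* No $C_j$ is contained in any $S_i$, since $S_1$ is empty and each later $S_i$ lies in two distinct maximal constraints. Hence $C_j$ is all zero with probability exactly $\varepsilon$. Each $S_i$ is all zero with probability at least $(1-\varepsilon)/m$. By Eq. (1), $q(t)=\Theta(\varepsilon^m)$ as $\varepsilon\to0$. Also $q(t)\le\varepsilon=\mu(t)$, because $q$ matches $\mu$ on $C_1$.

Lemma 6 applies with $\theta=1/m$.

### Cyclic hulls

*Step 1: Choosing who holds each share.* By the fact quoted in Section II B, $G(\rho)$ contains a set $K$ that is either a clique but not a constraint, or a chordless cycle of length at least four. In both cases $K\setminus F$ is nonempty and connected for every $F\in\rho$. For a cycle, this is because $F$ contains at most one vertex or two consecutive vertices of $K$.

Let $F_1,\dots,F_d$ be the maximal constraints of $\rho$; here $d\ge2$. Let $D_i$ be the component of $G(\rho)-F_i$ containing $K\setminus F_i$. Then:

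1. $D_i$ is connected and disjoint from $F_i$.
2. $D_i$ meets $N$, by **(R)**.
3. Any $D_i$ and $D_j$ intersect or contain adjacent sources. Indeed, the nonempty sets $K\setminus F_i$ and $K\setminus F_j$ have the connected union $K\setminus(F_i\cap F_j)$.

For $r\in\mathbb Z^d$, let source $v$ take the value $(r_i:v\in D_i)$. A distribution of $r$ on a finite box then defines a distribution of the sources. In any distribution with the same $\rho$-marginals, all copies of $r_i$ agree, since $D_i$ is connected. So it is again a distribution of $r$ on that box. By item 2 the neighbors determine $r$, and every outcome is pinned.

*Step 2: A perturbation that no constraint detects.* Call a finitely supported function $u$ on $\mathbb Z^d$ *invisible* if it sums to zero along every line parallel to an axis. By item 1, each constraint omits some coordinate of $r$. Adding an invisible function to a distribution therefore changes none of its $\rho$-marginals.

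Write $s(r)=r_1+\dots+r_d$, and let $\mathbf 1_r$ be the unit mass at $r$. The function
$$c_r=\sum_{e\in\{0,1\}^d}(-1)^{s(e)}\,\mathbf 1_{r-e}$$
is invisible. If $s(r)\ge d$, then $\mathbf 1_r-c_r$ is supported where $0\le s<s(r)$. By induction on $s(r)$, every $\mathbf 1_r$ with $s(r)\ge0$ differs by an invisible function from a function supported in the slab $0\le s\le d-1$.

Fix an integer $k\ge d$ and a point $t$ with $s(t)=k$. We obtain an invisible $u$ with $u(t)=1$ whose remaining support lies in the slab.

*Step 3: The distribution.* Fix a box containing the origin and the support of $u$. For $M>1$, define on this box
$$q(r)=\frac{M^{-s(r)^2}}{Z},\qquad \mu=q+\frac{M^{-(d-1)^2}}{Z\max|u|}\,u,$$
where $Z$ normalizes $q$. The constant $Z$ lies between $1$ and the number of points in the box. The function $u$ sums to zero and is negative only in the slab, where $q\ge M^{-(d-1)^2}/Z$. So $\mu$ is a probability distribution with the same $\rho$-marginals as $q$.

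We check that $q=\mu_\rho$. By item 3, each term of $s^2=\sum_{i,j}r_ir_j$ is a function of one source or of two adjacent sources. Hence $\ln q$ has the same expectation under all $Q\in\Delta_\mu(\rho)$, and
$$H[Q]\le-\sum Q\ln q=-\sum q\ln q=H[q].$$

As $M\to\infty$ with $k$ fixed, $q(t)=\Theta(M^{-k^2})$ and $\mu(t)=\Theta(M^{-(d-1)^2})$, with $q(t)\le\mu(t)$. Lemma 6 applies with $\theta=(d-1)^2/k^2$. Since $k$ is arbitrary, Theorem 1(b) follows. ∎

### Joint range

We prove Corollary 2. Combine two independent systems by pairing their corresponding variables. Subadditivity of entropy gives $(p\otimes p')_\sigma=p_\sigma\otimes p'_\sigma$, so $H[Y]$, $I$, and $I_\sigma$ all add. Combining many copies of two systems shows that the closure of the normalized pairs is convex.

This closure contains four points:

- $(0,0)$, from constant sources.
- $(1,1)$, from a target that copies a neighbor.
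- $(1,0)$, from the parity of $n$ independent fair source bits. Every proper marginal is then uniform, so $p_\sigma$ is uniform.
- $(1/\kappa,1)$, from the constructions above.

Their convex hull is the stated region, and Theorem 1(a) excludes the rest of the square.

If $\kappa=\infty$, take a distribution from Theorem 1(b) with $\varepsilon\le1/2$. Combine enough copies that the target's entropy lies in $[2/\eta,\,2/\eta+1]$. Then $I_\sigma\ge1/\eta$ and $I\le\varepsilon(2/\eta+1)$, which is at most $\eta$ for small $\varepsilon$. ∎

## Appendix C: Edges of the Sources-Target Dependency Structure

### Shielded edges

Let $F$ shield the edge. Let $D$ be the union of the components of $G(\sigma)-F$ that meet $\gamma$, and put $A=D\cup F$ and $B=V\setminus D$. Then $N\subseteq B$ and $\gamma\subseteq A$, and every constraint of $\tau$ lies in $A$ or in $B$.

Since $\gamma\notin\sigma$, we have $\gamma\not\subseteq F$. So $\gamma$ meets $D$, and $\sigma|B=\tau|B$. By Lemma 5, $p_\sigma$ and $p_\tau$ agree on $B$ and hence on $N$.

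Define $Q(x,y)=p_\sigma(x)\,p_\tau(y\,|\,x_N)$. It agrees with $p_\sigma$ on the sources and with $p_\tau$ on $N\cup\{Y\}$. Every constraint of $\sigma$ lies in one of these two sets, so $Q\in\Delta_p(\sigma)$ and $H[Q]\le H[p_\sigma]$. Subtracting the common source entropy,
$$H_\tau[Y|X]\le H_\tau[Y|N]=H_Q[Y|X]\le H_\sigma[Y|X].$$
That is, $I_\tau\ge I_\sigma$.

### Unshielded edges

Let $F_1,\dots,F_d$ now be the maximal constraints of $\sigma$. None shields the edge. So for each $i$ some component $D_i$ of $G(\sigma)-F_i$ meets both $\gamma$ and $N$.

For $r\in\{0,1\}^d$, let each variable $v\in V$, including the target, take the value $(r_i:v\in D_i)$. Add one outcome $*$, in which the sources take the same values as for $r=0$ and the target takes a new symbol. Let $\Omega$ be the set of these $2^d+1$ outcomes, and put $w=1/(2^d+1)$. Define two distributions by
$$p^\pm(*)=w,\qquad p^\pm(r)=w\left(1\pm(-1)^{r_1+\dots+r_d}\right).$$

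*Every member of $\Delta_{p^\pm}(\sigma)$ is supported on $\Omega$.* If $Y$ is not the new symbol, adjacent variables agree on the bits they share. As each $D_i$ is connected, the outcome comes from some $r$.

If $Y$ is the new symbol, all bits held by neighbors are zero. From any source in $D_i$, follow a path in $D_i$ until it first reaches $N$. This path avoids $Y$, since $Y$ can be entered only from $N$. So that source's copy of $r_i$ is zero, and the outcome is $*$.

*The model for $\sigma$ is uniform on $\Omega$.* Flipping $r_i$ reverses the parity and changes no variable in $F_i$. Hence $p^\pm$ agrees with the uniform distribution on $\Omega$ on every constraint of $\sigma$. That distribution has the largest entropy possible on $\Omega$.

*The model for $\tau$ is $p^\pm$ itself.* The set $\gamma$ holds every bit, so it distinguishes all outcomes except possibly $0$ and $*$. The probability of $*$ is fixed by the target's marginal.

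The sources also hold every bit. They determine $Y$ except on the two outcomes $0$ and $*$. These have probabilities $(w,w)$ under the uniform distribution, $(2w,w)$ under $p^+$, and $(0,w)$ under $p^-$. In bits, $H[Y|X]$ is therefore $2w$, $(3\log_23-2)w$, and $0$, respectively. Thus
$$I_\tau-I_\sigma=\begin{cases}(4-3\log_23)\,w<0&\text{for }p^+,\\ 2w>0&\text{for }p^-.\end{cases}$$
This proves Theorem 3. ∎

### Every proper dependency can lower the information

For Corollary 4, it suffices to find an unshielded edge adding $\gamma$.

CASE 1: $\gamma$ consists of two sources. Take $\sigma=X_0Y{:}\cdots{:}X_{n-1}Y$. Then $\gamma\subseteq N$, so a shielding constraint would have to contain $\gamma$. None does.

CASE 2: $\gamma$ is a source-target pair, say $X_2Y$. Take the ring of Section IV, with any further sources isolated. Each constraint is disjoint from some adjacent pair of the ring. Every such pair has one member in $\gamma$ and one in $N=\{X_0,X_1\}$.

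CASE 3: $3\le|\gamma|\le n$. Let $\sigma$ consist of all sets smaller than $\gamma$. Its graph is complete and $N$ has $n$ members. Each constraint omits a member of $\gamma$ and a member of $N$, and these are equal or adjacent. ∎
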